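# The Sample Cost of an Unknown Noise Covariance in Gaussian Regression with Vector-valued Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pooled regression model, each sample has $m$ outputs that share a parameter in $\mathbb R^d$ and carry correlated noise. Generalized least squares (GLS) exploits the correlation, but it must be told the noise covariance. We ask how many extra samples make up for not being told.

For Gaussian noise and Gaussian covariates with independent rows, we give a randomized estimator that uses $n=n_0+m+O((n_0+m)^{9/10})$ samples and whose error is stochastically no larger than that of GLS on $n_0$ samples, up to probability $(n_0+m)^{-10}$. This holds for every nonsingular noise covariance and every $d\le n_0m$, so the parameters may far outnumber the samples. A polynomial-time version has the same guarantee for noise condition numbers up to $\exp(n^{1/10})$. Conversely, the guarantee for all covariances requires $n\ge n_0+m-\lceil d/n_0\rceil$.

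## 1 Introduction

When the noise in a vector-valued output is correlated, weighting the residuals by the inverse noise covariance $\Sigma_*^{-1}$ can reduce the error of ordinary least squares (OLS) by an arbitrarily large factor. In fixed dimensions, estimating $\Sigma_*$ from the residuals costs nothing asymptotically [1]. Jain and Tewari [2] proved a finite-sample counterpart. Their alternating minimization procedure comes within a factor $O(\log n)$ of the known-covariance error, given on the order of $(m+d)\log(m+d)$ fresh samples per round.

However, each sample supplies $m$ equations, and GLS is already defined at $d/m$ samples. Between $d/m$ and $d$ samples the guarantee of [2] does not apply. The maximum likelihood estimator does not even exist there, since one output can be fitted exactly. Moreover, in this range a small change in the sample size can change the error of GLS by an arbitrarily large factor. It is therefore natural to compare sample sizes rather than errors, as in the deficiency of Hodges and Lehmann [3]:

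*How many samples does an estimator that does not know $\Sigma_*$ need in order to do as well as GLS does with $n_0$?*

For Gaussian data, in the worst case over $\Sigma_*$, we show that this number $n^*$ satisfies
$$n_0+m-\lceil d/n_0\rceil\ \le\ n^*\ \le\ n_0+m+C(n_0+m)^{9/10}\qquad\text{for all }d\le n_0m.\tag{1}$$
Hence $n^*=(1+o(1))(n_0+m)$ whenever $d=o(n_0m)$ or $m=o(n_0)$. The upper bound loses no constant factor in either the error or the sample size.

Here is the reason to expect (1). Suppose the current estimate has squared error $\tau$, and its residuals behave like independent $\mathcal N(0,S)$ vectors with $S=\Sigma_*+\tau I$. A gradient step weighted by $S^{-1}$ leads to error about $d/(n\operatorname{tr}S^{-1})$. Weighting by the inverse sample covariance of *the same residuals* gives the same expression with $n-m$ in place of $n$. The difficulty is to keep the residuals in this form while the same data are reused for polynomially many rounds.

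**Related work.** Chen and Banerjee [4, 5] extended [2] to structured parameters and removed the resampling. For an unstructured parameter these analyses still need more than $d$ samples, although they allow non-Gaussian designs, which we do not. Other high-dimensional results assume structure in the covariance [6] or a sparse parameter [7]. For a single coefficient, an efficiency of about $(n-m)/n$ is familiar from the Reed–Mallett–Brennan rule [8] and from covariance adjustment [9]. The latter also underlies our lower bound.

Our algorithm draws on approximate message passing (AMP) for M-estimation [10]. The role of the Gaussian-smoothed noise appears in [11], and the matrix function we apply to the residuals is that of Efron and Morris [12]. Singular value shrinkage inside AMP was used for matrix recovery in [13]. The analyses of non-separable AMP in [14, 15] need Lipschitz functions and a bounded or $o(\log n)$ number of rounds, while [16] allows many rounds for separable functions. Our function is neither separable nor Lipschitz. We instead compute the AMP correction from small held-out batches, so that errors do not accumulate. We then absorb the remaining dependence by adding noise, an idea from adaptive data analysis [17].

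**Notation.** $C,c>0$ are universal constants that may change from line to line. We write
$$\epsilon=n^{-1/10},\qquad \ell=\log n.$$
Except in the lower bound, $n$ exceeds a universal constant. A probability is *negligible* if it is at most $Ce^{-c\ell^2}$, and "w.h.p." means outside an event of negligible probability. Square roots and polynomially long sums of negligible probabilities are negligible. A *standard* Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. Matrices are identified with vectors through the Frobenius inner product.

## 2 Pooled Model

We observe $n$ independent samples
$$\mathbf y_i=X_i\mathbf w_*+\boldsymbol\eta_i,\qquad X_i=Z_i\Lambda^{1/2}\in\mathbb R^{m\times d},\qquad \boldsymbol\eta_i\sim\mathcal N(0,\Sigma_*),$$
where $Z_i$ is standard Gaussian and independent of $\boldsymbol\eta_i$. All of $\mathbf w_*$, $\Lambda\succ0$ and $\Sigma_*\succ0$ are unknown. Let $\sigma_1\le\dots\le\sigma_m$ be the eigenvalues of $\Sigma_*$, and let $\kappa=\sigma_m/\sigma_1$. The error of $\mathbf w$ is
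$$\mathcal E(\mathbf w)=\tfrac1m\mathbb E_X\|X(\mathbf w-\mathbf w_*)\|_2^2=\|\Lambda^{1/2}(\mathbf w-\mathbf w_*)\|_2^2.$$
For $d\le n_0m$, the benchmark is
$$\mathbf w_{GLS}=\arg\min_{\mathbf w}\sum_{i=1}^{n_0}\|\Sigma_*^{-1/2}(\mathbf y_i-X_i\mathbf w)\|_2^2.$$

**Definition 1.** An estimator $\widehat{\mathbf w}$ *matches GLS on $n_0$ samples up to $\delta$* if
$$\Pr(\mathcal E(\widehat{\mathbf w})>x)\le\Pr(\mathcal E(\mathbf w_{GLS})>x)+\delta\qquad\text{for all }x\ge0.$$

Sections 2.1–2.3 construct a randomized estimator $\widehat{\mathbf w}$ whose only input is the $n$ samples. It has a *general* and a *fast* version, which differ only in their initialization. The fast version uses polynomially many standard linear algebra operations over the reals.

**Theorem 2 (Main result).** *Let $d\le n_0m$ and $n\ge n_0+m+Cn^{9/10}$. For all $\mathbf w_*,\Lambda,\Sigma_*$, the general version of $\widehat{\mathbf w}$ matches GLS on $n_0$ samples up to $n^{-10}$. The fast version does so whenever $\kappa\le\exp(n^{1/10})$.*

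We compare both estimators with an explicit law. For $J\ge0$, define
$$F(J,d)=\Big(\sum_{j=1}^m\frac1{J\sigma_j+d}\Big)^{-1}.$$
The relation $n_0=F(J,d)$ is the Marchenko–Pastur equation [18] for the precision $J$ of one coordinate of GLS.

**Theorem 3.** *Let $J>0$ and $n\ge F(J,d)+m+Cn^{9/10}$. For the fast version, also assume $\kappa\le\exp(n^{1/10})$. Then, for all $x$,*
$$\Pr(\mathcal E(\widehat{\mathbf w})>x)\le\Pr(\chi_d^2>Jx)+Ce^{-c\ell^2}.$$

**Lemma 4.** *Let $m\le n$, $d\le n_0m$ and $F(J,d)=n_0+2\epsilon n\le n$. Then, for all $x$,*
$$\Pr(\mathcal E(\mathbf w_{GLS})>x)\ge\Pr(\chi_d^2>Jx)-Ce^{-c\ell^2}.$$

**Remarks.** If $n-m\gg d+n^{9/10}$, Theorem 3 allows $J=(1-o(1))(n-m)\operatorname{tr}\Sigma_*^{-1}$. This is the rate of [2] with an explicit leading constant.

For an example with $d\gg n$, let $n=3m$ and $d=m^2/2$. Let half of the eigenvalues of $\Sigma_*$ equal $1$ and the rest equal $\sigma\ll1$. OLS then has expected error at least $1/10$, while the general version of $\widehat{\mathbf w}$ has error at most $(1+o(1))\sigma$ w.h.p.

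### 2.1 Isotropic Design: Corrected Alternating Minimization

We first work under the assumption
$$\Lambda=I,\qquad d\ge\epsilon n,\qquad n\ge F(J,d)+m+40\epsilon n\quad\text{for some }J>0.\tag{2}$$
To *stack* a set of samples, let $Y$, $E$ and $\mathcal X\mathbf w$ be the matrices with rows $\mathbf y_i^T$, $\boldsymbol\eta_i^T$ and $(X_i\mathbf w)^T$. Then $Y=\mathcal X\mathbf w_*+E$, and the linear map $\mathcal X$ is a standard Gaussian matrix with $d$ columns.

**Algorithm 1.** *Input:* the samples, a point $\mathbf w_0$ and a radius $r_0$.

Set $T=\lceil\ell^2/\epsilon^2\rceil$ and $B=\lfloor\epsilon n/T\rfloor$. Put aside disjoint batches $\mathcal D_1,\dots,\mathcal D_T$ of $B$ samples each. Stack the other $n_1=n-TB$ samples into $(\mathcal X,Y)$. Set $\nu=n_1-m$ and $\tau_0=r_0^2$. For $t=0,\dots,T-1$:

1. *Corrected residuals.* Let $\lambda_t$ be the power of two in $(\epsilon\tau_t/2,\epsilon\tau_t]$, and draw a standard Gaussian $W_t\in\mathbb R^{n_1\times m}$. Set
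$$R_t=Y-\mathcal X\mathbf w_t+\sqrt d\sum_{s=1}^tc_sU_s+\sqrt{\lambda_t}\,W_t,\qquad c_s=\frac{r_t^2}{r_sr_{s-1}}\langle\mathbf v_s,\mathbf w_t-\mathbf w_0\rangle.$$
2. *Covariance estimation.* Set $\widehat\Sigma_t=R_t^TR_t/\nu$, $\Psi_t=R_t\widehat\Sigma_t^{-1}$ and $\tau_{t+1}=d/\|\Psi_t\|_F^2$.
3. *New direction.* Let $U_{t+1}$ be the normalized component of $\Psi_t$ orthogonal to $U_1,\dots,U_t$. Write the component of $\mathcal X^TU_{t+1}$ orthogonal to $\mathbf v_1,\dots,\mathbf v_t$ as $b_{t+1}\mathbf v_{t+1}$, with $b_{t+1}>0$ and $\|\mathbf v_{t+1}\|_2=1$. Set $r_{t+1}=r_t\sqrt d/b_{t+1}$.
4. *Least squares.* With $\mathcal V_{t+1}=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_{t+1})$, set
$$\mathbf w_{t+1}=\arg\min_{\mathbf w\in\mathbf w_0+\mathcal V_{t+1}}\ \sum_{i\in\mathcal D_{t+1}}\|\widehat\Sigma_t^{-1/2}(\mathbf y_i-X_i\mathbf w)\|_2^2.$$

*Output:* $\mathbf w_T$.

Steps 2 and 4 correspond to the two steps of [2]. Here the fresh samples fit at most $T$ coordinates, so all batches together use at most $\epsilon n$ samples. The following lemma is the main part of the analysis.

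**Lemma 5.** *Assume (2) and fix $\alpha>0$. Let $\mathbf w_0=\mathbf w_*+\alpha\mathbf z$ and $r_0=\alpha\sqrt d$, where $\mathbf z\sim\mathcal N(0,I_d)$ is independent of the data. Then w.h.p., in all rounds,*
$$\|\mathbf w_t-\mathbf w_*\|_2^2\le(1+11\epsilon)\tau_t,\qquad \tau_{t+1}\le\frac{(1+14\epsilon)\,d}{\nu\operatorname{tr}(\Sigma_*+\tau_tI)^{-1}}.\tag{3}$$
*If also $J\alpha^2\le e^{\ell^2/\epsilon}$, then w.h.p. $\|\mathbf w_T-\mathbf w_*\|_2^2\le(1-14\epsilon)d/J$.*

### 2.2 Initialization

Stack all $n$ samples into $(\mathcal X,Y)$. We compute a rough estimate $\widetilde{\mathbf w}$ and a scale $\alpha$, which is then rounded up to a power of two.

- *Fast version.* Let $\widetilde{\mathbf w}$ be the OLS estimate and $\alpha=\|Y-\mathcal X\widetilde{\mathbf w}\|_F$.
- *General version.* Let $K=\lceil d/(n-m-\epsilon n)\rceil$, and let $\mathsf s_K$ denote the $K$-th smallest singular value. Let $\widetilde{\mathbf w}$ be the lexicographically first minimizer of $\mathsf s_K(Y-\mathcal X\mathbf w)$, with minimum value $\mu$. Set $\alpha=n^{2+6/\epsilon}\mu$. If there is no such minimizer, or $\mu=0$, use the fast version.

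**Lemma 6.** *Assume (2), and for the fast version also $\kappa\le e^{1/\epsilon}$. There is a deterministic set $\mathcal S$ of at most $n$ positive numbers, with $J(\max\mathcal S)^2\le e^{\ell^2/\epsilon}$, such that w.h.p. $\alpha\in\mathcal S$ and $\|\widetilde{\mathbf w}-\mathbf w_*\|_2\le\alpha$.*

The *base estimator* draws $\mathbf z\sim\mathcal N(0,I_d)$ and runs Algorithm 1 with $\mathbf w_0=\widetilde{\mathbf w}+\alpha\mathbf z$ and $r_0=\alpha\sqrt d$. It is translation equivariant: adding $X_i\mathbf v$ to every $\mathbf y_i$ adds $\mathbf v$ to the output.

### 2.3 Gaussian Design: Unknown $\Lambda$ and Arbitrary $d$

Append $\lceil\epsilon n\rceil$ artificial standard Gaussian columns to each $X_i$, giving $d'$ columns in all. Their true coefficients are zero. Stack the samples into $(\mathcal X,Y)$, and let $N=nm$. The estimator $\widehat{\mathbf w}$ is computed as follows.

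1. Draw a uniformly random orthonormal basis $Q\in\mathbb R^{N\times d'}$ of the column space of $\mathcal X$, and a uniformly random orthogonal matrix $O\in\mathbb R^{d'\times d'}$.
2. Draw the singular values of a new $N\times d'$ standard Gaussian matrix. Let $D_1,\dots,D_{d'}$ be the diagonal matrices holding their cyclic shifts, and let $\beta=\operatorname{tr}D_1^{-2}$.
3. For each $k\le d'$, run the base estimator with design $QD_kO$ and outputs $Y$, obtaining $\mathbf w^{(k)}$.
4. Set $\widehat{\boldsymbol\theta}=\beta^{-1}\sum_kD_k^{-1}O\mathbf w^{(k)}$. Return the first $d$ coordinates of $(Q^T\mathcal X)^{-1}\widehat{\boldsymbol\theta}$.

The results extend to dependent rows, $X_i=\Sigma_R^{1/2}Z_i\Lambda^{1/2}$, when $\Sigma_R\succ0$ is known. Multiplying each sample by $\Sigma_R^{-1/2}$ leaves GLS unchanged and replaces $\Sigma_*$ by $\Sigma_R^{-1/2}\Sigma_*\Sigma_R^{-1/2}$.

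## 3 Lower Bound

The next result holds for all sample sizes and all estimators, including randomized ones that know $\Lambda$.

**Theorem 7.** *Let $\Lambda=I$, $d\le n_0m$, $k=\lceil d/n_0\rceil$ and $n<n_0+m-k$. Let $\widehat{\mathbf w}$ be any estimator based on $n$ samples.*

*(a) For every $\delta<1/(2mn_0^2)$, there are $\mathbf w_*,\Sigma_*$ at which $\widehat{\mathbf w}$ does not match GLS on $n_0$ samples up to $\delta$.*

*(b) If $d=kn_0$, then for every $A\ge1$ and $\delta<1$ there are $\mathbf w_*,\Sigma_*$ and $x$ with*
$$\Pr(\mathcal E(\widehat{\mathbf w})>Ax)>\Pr(\mathcal E(\mathbf w_{GLS})>x)+\delta.$$

For instance, when $d=n_0$, an estimator with only $m-2$ extra samples cannot stay within any finite factor of GLS. Theorems 2 and 7(a) give the statement from the introduction.

**Corollary 8.** *Let $n^*$ be the least $n$ for which some estimator matches GLS on $n_0$ samples up to $(n_0+m)^{-10}$ for all $\mathbf w_*,\Lambda,\Sigma_*$. Then (1) holds.*

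## 4 Conclusions

In the Gaussian pooled model, $m+O(n^{9/10})$ extra samples replace knowledge of the noise covariance throughout the range where GLS is defined. Several questions remain open.

- The two sides of (1) differ at leading order when both $m\gtrsim n_0$ and $d\gtrsim n_0m$.
- We have not optimized the remainder $n^{9/10}$, which dominates $m$ when there are few outputs.
- Our bounds control the distribution of the error up to a small probability, and do not control its expectation.
- We do not treat non-Gaussian data, unknown $\Sigma_R$, or seemingly unrelated regressions.

## A Technical Lemmas

**Lemma 9 (Known facts).** *Let $G\in\mathbb R^{p\times q}$ be standard Gaussian, with $p\ge q$.*

*(i) [19, Corollary 5.35] W.p. $\ge1-2e^{-x^2/2}$, all singular values of $G$ lie within $\sqrt q+x$ of $\sqrt p$. The case $q=1$ gives concentration of $\chi^2$ variables.*

*(ii) [20, Section 3.2] Each $K\times K$ principal minor of $(G^TG)^{-1}$ is distributed as $1/\prod_{i=1}^K\chi^2_{p-q+i}$, with independent factors.*

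*(iii) [21] Let $\mathcal K$ be a closed set of unit vectors in $\mathbb R^p$. Its width is $w(\mathcal K)=\mathbb E\max_{\mathbf u\in\mathcal K}\langle\mathbf u,\mathbf g\rangle$, for $\mathbf g\sim\mathcal N(0,I_p)$. W.p. $\ge1-e^{-x^2/2}$, we have $\min_{\mathbf u\in\mathcal K}\|G^T\mathbf u\|_2\ge\sqrt{q-1}-w(\mathcal K)-x$.*

**Lemma 10.** *For a standard Gaussian vector $\mathbf z$, a fixed vector $\boldsymbol\xi$ and a measurable set $\mathcal B$,*
$$\Pr(\mathbf z+\boldsymbol\xi\in\mathcal B)\le e^{\|\boldsymbol\xi\|_2^2/2}\Pr(\mathbf z\in\mathcal B)^{1/2}.$$

*Proof.* The likelihood ratio has second moment $e^{\|\boldsymbol\xi\|_2^2}$. Apply the Cauchy–Schwarz inequality. $\square$

**Lemma 11.** *Let $n_1=m+\nu\le n$, with $\nu,d\ge\epsilon n$, and let $t\le T$. Let $E\in\mathbb R^{n_1\times m}$ have i.i.d. $\mathcal N(0,\Sigma_*)$ rows, and let $G_0,\dots,G_t,W$ be standard Gaussian, all independent. Fix $\boldsymbol\gamma\in\mathbb R^{t+1}$ and $\lambda>0$, and put*
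$$R=E+\sum_s\gamma_sG_s+\sqrt\lambda\,W,\qquad S=\Sigma_*+(\|\boldsymbol\gamma\|_2^2+\lambda)I,\qquad a=\nu\operatorname{tr}S^{-1}.$$
*Let $\widehat\Sigma=R^TR/\nu$ and $\Psi=R\widehat\Sigma^{-1}$. Then, w.p. $\ge1-e^{-cn^{0.7}}$,*
$$\big|\|\Psi\|_F^2-a\big|\le\epsilon a,\qquad\widehat\Sigma\succeq\frac{\nu}{16n}S,\qquad\sum_{s=0}^t\big(\langle\Psi,G_s\rangle-a\gamma_s\big)^2\le\epsilon^2d\,\|\Psi\|_F^2.\tag{4}$$

*Proof.* The matrix $RS^{-1/2}$ is standard Gaussian. In an eigenbasis of $S$, Lemma 9(ii) gives
$$\|\Psi\|_F^2=\nu^2\operatorname{tr}(R^TR)^{-1}=\nu\sum_j\frac1{S_{jj}}\cdot\frac\nu{Q_j},\qquad\text{with each }Q_j\sim\chi^2_{\nu+1}.$$
Since $\epsilon^2\nu\ge n^{0.7}$, a union bound over $j$ proves the first inequality.

By Lemma 9(i), the smallest singular value of $RS^{-1/2}$ is at least $(\sqrt{n_1}-\sqrt m)/2\ge\nu/(4\sqrt n)$, except with probability $2e^{-\nu^2/(32n)}$. This proves the second.

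Given $R$, the tuple $(G_0,\dots,G_t)$ is Gaussian with covariance at most the identity, and $\mathbb E[G_s\mid R]=\gamma_sRS^{-1}$. Moreover,
$$\langle\Psi,RS^{-1}\rangle=\nu\operatorname{tr}\big((R^TR)^{-1}R^TRS^{-1}\big)=a.$$
So, given $R$, the vector $(\langle\Psi,G_s\rangle-a\gamma_s)_s$ is centered Gaussian with covariance at most $\|\Psi\|_F^2I_{t+1}$. The third inequality follows because $\epsilon^2d\ge n^{0.7}\gg T$. $\square$

**Lemma 12.** *Let $G\in\mathbb R^{n\times m}$ be standard Gaussian, with $n-m\ge2$ and $K\le m$. Then $\Pr(\mathsf s_K(G)\le x)\le(mx)^{K(n-m)}$.*

*Proof.* Put $p=n-m$. If $\mathsf s_K(G)\le x$, the $K\times K$ principal minors of $(G^TG)^{-1}$ sum to at least $x^{-2K}$. One of them is then at least $(mx^2)^{-K}$. For $p\ge2$ and $i\ge1$,
$$\mathbb E(\chi^2_{p+i})^{-p/2}=2^{-p/2}\,\Gamma(i/2)/\Gamma((p+i)/2)\le1.$$
Lemma 9(ii), Markov's inequality and a union bound give probability at most $m^K(mx^2)^{Kp/2}\le(mx)^{Kp}$. $\square$

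**Claim 13.** *$F$ is increasing in both arguments. Also, $J\sigma_1+d\le mF(J,d)$, and $F(J,d+D)\le F(J,d)+D$ for $D\ge0$.*

*Proof.* The first two statements are immediate. With $x_j=(J\sigma_j+d)^{-1}$, we have $\partial F/\partial d=\sum_jx_j^2/(\sum_jx_j)^2\le1$. $\square$

## B Proofs of Claims from Section 2

### Proof of Lemma 5

By (2), Claim 13 and the choice of $T$ and $B$,
$$\nu\ge F(J,d)+39\epsilon n,\qquad n^{0.9}\le d\le\nu m\le n^2,\qquad T\le2\ell^2n^{0.2},\qquad n/B\le2T/\epsilon.$$

**Step 1: Geometry.** Let $\mathcal V_0=\{0\}$, and let $\mathbf q_t$ be the component of $\mathbf w_*-\mathbf w_0$ orthogonal to $\mathcal V_t$. Put $\rho_t=\|\mathbf q_t\|_2$ and $\omega_t=\langle\mathbf v_t,\mathbf w_*-\mathbf w_0\rangle$. Then $\mathbf q_{t-1}=\mathbf q_t+\omega_t\mathbf v_t$, and
$$\mathbf w_*-\mathbf w_t=\mathbf q_t+\boldsymbol\delta_t\qquad\text{with }\boldsymbol\delta_t\in\mathcal V_t.$$

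Let $\mathbf p_0,\mathbf p_1,\dots$ be the Gram–Schmidt orthonormalization of $\mathbf q_0,\mathbf v_1,\mathbf v_2,\dots$. Write $\mathcal P_t=\operatorname{span}(\mathbf p_0,\dots,\mathbf p_t)=\mathcal V_t\oplus\mathbb R\mathbf q_t$. The component of $\mathbf v_s$ orthogonal to $\mathcal P_{s-1}$ is $\mathbf v_s-\omega_s\mathbf q_{s-1}/\rho_{s-1}^2$, which has norm $\rho_s/\rho_{s-1}$.

Let $h_s$ be the norm of the component of $\mathcal X^TU_s$ orthogonal to $\mathcal P_{s-1}$. It follows that, for $1\le s\le t$,
$$h_s=b_s\frac{\rho_s}{\rho_{s-1}},\qquad\langle\mathbf p_s,\mathbf q_t\rangle=-\frac{\rho_t^2}{\rho_s\rho_{s-1}}\,\omega_s.\tag{5}$$

**Step 2: Gaussian representation.** We use the conditioning argument of [22, 23]. Condition on $E$, $\mathbf z$, the batches and all $W_t$. Reveal the products
$$\mathcal X\mathbf p_0,\quad\mathcal X^TU_1,\quad\mathcal X\mathbf p_1,\quad\mathcal X^TU_2,\ \dots$$
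in this order. Each vector being multiplied is determined by the earlier products, because $Y-\mathcal X\mathbf w_t=E+\mathcal X(\mathbf w_*-\mathbf w_t)$ and $\mathbf w_*-\mathbf w_t\in\mathcal P_t$. Orthogonal components of a standard Gaussian matrix are independent. By induction, the block of $\mathcal X$ orthogonal on both sides to the vectors used so far is conditionally standard Gaussian at every stage.

Hence $h_s^2\sim\chi^2_{d-s}$, so $b_s,\rho_s>0$ almost surely. The other steps of the algorithm are also well defined almost surely, since $W_t$ gives $R_t$ and $\Psi_t$ a density given the earlier rounds.

Let $\Pi_s$ be the projection onto $\operatorname{span}(U_1,\dots,U_s)$. Given the earlier products, $(I-\Pi_s)\mathcal X\mathbf p_s$ is standard Gaussian on the range of $I-\Pi_s$. Add an independent standard Gaussian on the range of $\Pi_s$, and call the sum $G_s$. Then $G_0,\dots,G_T$ are i.i.d. standard Gaussian and independent of $E$.

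For $r<s$ we have $\mathcal X^TU_r\in\mathcal V_r\perp\mathbf p_s$, while $\langle U_s,\mathcal X\mathbf p_s\rangle=h_s$. Therefore
$$\mathcal X\mathbf p_0=G_0,\qquad\mathcal X\mathbf p_s=G_s-\Pi_sG_s+h_sU_s\quad(s\ge1).\tag{6}$$

W.h.p., for all $s\le T$,
$$\big|\|\mathbf z\|_2-\sqrt d\big|\le2\ell,\qquad|h_s-\sqrt d|\le2\ell,\qquad\|\Pi_sG_s\|_F\le\ell\sqrt T,\qquad\|G_s\|_F\le2n.\tag{7}$$
By (5), $r_t/\rho_t=(\sqrt d/\|\mathbf z\|_2)\prod_{s\le t}(\sqrt d/h_s)$. So (7), for $s\le t$, implies
$$|r_t/\rho_t-1|\le CT\ell/\sqrt d=o(1).\tag{8}$$

**Step 3: The induction.** We show that each round preserves the following statements w.h.p.:
$$\rho_t^2\le(1+10\epsilon)\tau_t,\qquad d\|\boldsymbol\delta_t\|_2^2\le n^{0.55}\tau_t,\qquad n^{-2t}\le\frac{\tau_t}{\sigma_1+\tau_0}\le n^{2t}\ \ (\text{if }t\ge1).\tag{9}$$
They hold at $t=0$ by (7), since $\boldsymbol\delta_0=0$. They also imply the first bound in (3). Assume (9) at time $t$ and (7) for $s\le t$.

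Write $\mathbf w_*-\mathbf w_t=\sum_{s=0}^t\gamma_s\mathbf p_s$. We first check that $c_s$ is close to $-\gamma_s$. By (8),
$$c_s=\beta_s\frac{\rho_t^2}{\rho_s\rho_{s-1}}\big(\omega_s-\langle\mathbf v_s,\boldsymbol\delta_t\rangle\big),\qquad\text{where }|\beta_s-1|\le CT\ell/\sqrt d\le1.$$
Using (5),
$$c_s+\gamma_s=(1-\beta_s)\langle\mathbf p_s,\mathbf q_t\rangle-\beta_s\frac{\rho_t^2}{\rho_s\rho_{s-1}}\langle\mathbf v_s,\boldsymbol\delta_t\rangle+\langle\mathbf p_s,\boldsymbol\delta_t\rangle.$$
Since $\rho_t$ is nonincreasing in $t$, this gives
$$\Big(\sum_{s=1}^t(c_s+\gamma_s)^2\Big)^{1/2}\le\frac{CT\ell}{\sqrt d}\rho_t+3\|\boldsymbol\delta_t\|_2.\tag{10}$$

Round each $\gamma_s$ toward zero to a multiple $\gamma_s'$ of $\sqrt{\lambda_t}/n^3$. By (6),
$$R_t=E+\sum_{s=0}^t\gamma_s'G_s+\sqrt{\lambda_t}\,W_t+\xi,$$
where
$$\xi=\sum_{s=1}^t(\sqrt d\,c_s+h_s\gamma_s)U_s-\sum_{s=1}^t\gamma_s\Pi_sG_s+\sum_{s=0}^t(\gamma_s-\gamma_s')G_s.$$
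From (7), (9) and (10) we get $\|\xi\|_F\le CT\ell\sqrt{\tau_t}+3\sqrt d\,\|\boldsymbol\delta_t\|_2+\sqrt{\lambda_t}$. Hence
$$\|\xi\|_F^2\le Cn^{0.55}\tau_t\le Cn^{0.65}\lambda_t.\tag{11}$$

**Step 4: Lemma 11 applies to $R_t$.** By (9), $\lambda_t$ lies in a deterministic set of $O(T\ell)$ powers of two, and $\|\boldsymbol\gamma\|_2\le2\sqrt{\lambda_t/\epsilon}$. So $(\boldsymbol\gamma',\lambda_t)$ lies in a deterministic grid of at most $e^{CT\ell}$ points.

For each fixed grid point $g$, let $\pi_g$ be the probability that (4) fails in the setting of Lemma 11, given $(E,G_0,\dots,G_t)$. By that lemma and Step 2, $\mathbb E\pi_g\le e^{-cn^{0.7}}$.

The matrix $W_t$ is independent of everything constructed before it is drawn. This includes $E$, $G_0,\dots,G_t$, $\boldsymbol\gamma'$, $\lambda_t$ and $\xi$. Apply Lemma 10 to $W_t$ with shift $\xi/\sqrt{\lambda_t}$, and use (11). The probability that the assumptions of Step 3 hold while $R_t$ violates (4) is at most
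$$e^{Cn^{0.65}}\sum_g\mathbb E\sqrt{\pi_g}\le\exp\big(Cn^{0.65}+CT\ell-cn^{0.7}/2\big),$$
which is negligible.

We may therefore assume (4) for $\Psi_t$ and $\widehat\Sigma_t$, with coefficients $\boldsymbol\gamma'$ and
$$S=\Sigma_*+\tau'I,\qquad\tau'=\|\boldsymbol\gamma'\|_2^2+\lambda_t,\qquad a=\nu\operatorname{tr}S^{-1}.$$
Rounding lowers $\|\boldsymbol\gamma\|_2^2$ by less than $\lambda_t$, so
$$\max(\rho_t^2,\ \epsilon\tau_t/2)\le\tau'\le(1+12\epsilon)\tau_t.\tag{12}$$

The first inequality in (4) gives $\tau_{t+1}\le d/((1-\epsilon)a)$. Together with (12), this proves the second bound in (3). Also, $\operatorname{tr}S^{-1}$ lies between $1/(\sigma_1+\tau')$ and $m/(\sigma_1+\tau')$. Hence
$$n^{-2}\le\frac{\tau_{t+1}}{\sigma_1+\tau_t}\le\frac{n^2}2,\tag{13}$$
which gives the third statement of (9) at time $t+1$.

**Step 5: The new direction.** Since $\Psi_t\in\operatorname{span}(U_1,\dots,U_{t+1})$, we have $\mathcal X^T\Psi_t\in\mathcal V_{t+1}\subseteq\mathcal P_{t+1}$. Computing its coordinates by (6),
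$$\mathcal X^T\Psi_t=\sum_{s=0}^t\langle\Psi_t,G_s\rangle\mathbf p_s-\sum_{s=1}^t\langle\Psi_t,\Pi_sG_s\rangle\mathbf p_s+\sum_{s=1}^{t+1}h_s\langle\Psi_t,U_s\rangle\mathbf p_s.$$
The point $\mathbf w_t+\mathcal X^T\Psi_t/a$ belongs to $\mathbf w_0+\mathcal V_{t+1}$. Therefore
$$\begin{aligned}\rho_{t+1}&\le\|\mathbf w_*-\mathbf w_t-\mathcal X^T\Psi_t/a\|_2\\&\overset{\zeta_1}\le\|\boldsymbol\gamma-\boldsymbol\gamma'\|_2+\big(\epsilon\sqrt d+T\ell+\sqrt d+2\ell\big)\frac{\|\Psi_t\|_F}a\\&\overset{\zeta_2}\le(1+4\epsilon)\sqrt{\tau_{t+1}}.\end{aligned}$$
Here $\zeta_1$ uses (7) and the third inequality in (4). For $\zeta_2$ we use three bounds:

- $(T+2)\ell\le\epsilon\sqrt d$;
- $\sqrt d\,\|\Psi_t\|_F/a\le(1+\epsilon)\sqrt{\tau_{t+1}}$, by (4);
- $\|\boldsymbol\gamma-\boldsymbol\gamma'\|_2\le\sqrt{\tau_t}/n^2\le\sqrt{\tau_{t+1}}/n$, by (13).

This proves the first statement of (9) at time $t+1$.

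**Step 6: The least squares step.** The batch $\mathcal D_{t+1}$ is independent of everything used so far. Let $V=[\mathbf v_1,\dots,\mathbf v_{t+1}]$. On this batch the algorithm performs a weighted regression with covariates $X_iV$ and noise $\boldsymbol\eta_i+X_i\mathbf q_{t+1}$. The noise is independent of the covariates because $V^T\mathbf q_{t+1}=0$. By (12) and (4), its covariance satisfies
$$\Sigma_*+\rho_{t+1}^2I\preceq S\preceq(16n/\nu)\widehat\Sigma_t.$$
Given the covariates, $V^T\boldsymbol\delta_{t+1}$ is thus centered Gaussian with covariance at most $(16n/\nu)H^{-1}$, where $H=\sum_{i\in\mathcal D_{t+1}}V^TX_i^T\widehat\Sigma_t^{-1}X_iV$.

As in [2, Lemma 14], diagonalize $\widehat\Sigma_t^{-1}$. Then $H$ is a weighted sum of $m$ Gram matrices of $B\times(t+1)$ standard Gaussian matrices. Since $B\gg T$, each of these is at least $(B/2)I$ w.h.p. So
$$H\succeq\frac B2\operatorname{tr}(\widehat\Sigma_t^{-1})\,I=\frac{Bd}{2\nu\tau_{t+1}}\,I,$$
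where we used $\|\Psi_t\|_F^2=\nu\operatorname{tr}\widehat\Sigma_t^{-1}$. It follows that, w.h.p.,
$$d\|\boldsymbol\delta_{t+1}\|_2^2\le32\,T\ell^2\frac nB\,\tau_{t+1}\le C\ell^6n^{0.5}\tau_{t+1}\le n^{0.55}\tau_{t+1}.$$
This completes the induction. A union bound over the rounds proves (3).

**Step 7: Convergence.** The function $d/\operatorname{tr}(\Sigma_*+\tau I)^{-1}=\tau F(d/\tau,d)$ is increasing in $\tau$. With $\bar\tau=\max(\tau_t,d/J)$, (3) gives
$$\tau_{t+1}\le(1+14\epsilon)\frac{F(d/\bar\tau,d)}\nu\,\bar\tau\le(1+14\epsilon)(1-39\epsilon)\bar\tau\le(1-25\epsilon)\bar\tau.$$
We have $\tau_0=d\alpha^2\le e^{\ell^2/\epsilon}d/J$ and $(1-25\epsilon)^{T-1}\le e^{-\ell^2/\epsilon}$. Hence $\tau_T\le(1-25\epsilon)d/J$, and the first bound in (3) finishes the proof. $\square$

### Proof of Lemma 6

Let $N=nm$. By (2) and Claim 13, $N-d\ge40\epsilon N$ and $J\sigma_1\le n^2$.

*Fast version.* The residual is the projection of $E$ onto an independent, uniformly random subspace of dimension $N-d$. By Lemma 9(i), the following hold w.h.p.:

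- the squared norm of the residual lies between $\epsilon\|E\|_F^2$ and $\|E\|_F^2$;
- $\|E\|_F^2$ is within a factor $2$ of $n\operatorname{tr}\Sigma_*$;
- the smallest singular value of $\mathcal X$ is at least $\epsilon\sqrt n$.

Then $\|\widetilde{\mathbf w}-\mathbf w_*\|_2\le\|E\|_F/(\epsilon\sqrt n)\le\alpha$, and $\alpha^2/(n\operatorname{tr}\Sigma_*)\in[\epsilon/2,8]$. This range contains $O(\ell)$ powers of two. Each satisfies $J\alpha^2\le8n^4\kappa\le e^{\ell^2/\epsilon}$.

*General version.* Put $\nu'=n-m-\epsilon n$. Then $F(J,d)+1\le\nu'$, $K\le m$ and $K(n-m)-d\ge K\epsilon n$. Moreover,
$$\frac1{F(J,d)}\le\frac{K-1}d+\frac m{J\sigma_K}\le\frac1{\nu'}+\frac m{J\sigma_K},$$
so $J\sigma_K\le n^3$.

Let $\varrho=\sqrt{\sigma_K}/(6n)$ and $\zeta=n^{-3/\epsilon}$. We claim that w.h.p.
$$\mathsf s_K(E+\mathcal X\mathbf v)\ge\zeta\sqrt{\varrho\max(\varrho,\|\mathbf v\|_2)}\qquad\text{for all }\mathbf v\in\mathbb R^d.\tag{14}$$
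Apply Lemma 9(i) to $\mathcal X$ and to $E\Sigma_*^{-1/2}$. W.h.p., $\|\mathcal X\|_2\le3n$ and $6n\varrho\le\mathsf s_K(E)\le n^2\varrho$. The left side of (14) is then $3n$-Lipschitz in $\mathbf v$, so (14) holds for $\|\mathbf v\|_2\le\varrho$.

For $j\ge1$, consider the shell $4^{j-1}\varrho\le\|\mathbf v\|_2\le4^j\varrho$. Choose a net in it with mesh $\zeta2^j\varrho/(3n)$ and at most $(7n2^j/\zeta)^d$ points. It suffices that $\mathsf s_K(E+\mathcal X\mathbf v)\ge2\zeta2^j\varrho$ at every net point.

For fixed $\mathbf v$, we can write $E+\mathcal X\mathbf v=G(\Sigma_*+\|\mathbf v\|_2^2I)^{1/2}$ with $G$ standard Gaussian. So $\mathsf s_K(E+\mathcal X\mathbf v)\ge\|\mathbf v\|_2\,\mathsf s_K(G)$. By Lemma 12, the net of shell $j$ fails with probability at most
$$(7n2^j/\zeta)^d\,(8m\zeta2^{-j})^{K(n-m)}\le(8n)^{2Kn}(\zeta2^{-j})^{K\epsilon n}=(64/n)^{Kn}\,2^{-jK\epsilon n}.$$
Summing over $j$ proves (14).

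By (14), the minimizers form a nonempty compact set and $\zeta\varrho\le\mu\le\mathsf s_K(E)\le n^2\varrho$. It also gives
$$\|\widetilde{\mathbf w}-\mathbf w_*\|_2\le\frac{\mu^2}{\zeta^2\varrho}\le\frac{n^2\mu}{\zeta^2}\le\alpha.$$
The range of $\mu$ leaves $O(\ell/\epsilon)$ possible values of $\alpha$. Each satisfies $J\alpha^2\le4n^8\zeta^{-4}J\varrho^2\le n^9\zeta^{-4}\le e^{\ell^2/\epsilon}$. $\square$

### Proof of Theorem 3

*The base estimator.* Assume (2). Say that a run fails if its squared error exceeds $(1-14\epsilon)d/J$. For fixed $\alpha\in\mathcal S$, condition on the data and the $W_t$, and let $\pi_\alpha$ be the probability over $\mathbf z$ that the run from $(\mathbf w_*+\alpha\mathbf z,\alpha\sqrt d)$ fails. By Lemma 5, $\mathbb E\pi_\alpha$ is negligible.

On the event of Lemma 6, the actual starting point corresponds to shifting $\mathbf z$ by a vector of norm at most $1$. By Lemma 10, the probability of failure on that event is at most $e^{1/2}\sum_{\alpha\in\mathcal S}\mathbb E\sqrt{\pi_\alpha}$. So the base estimator succeeds w.h.p.

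*The full estimator.* In this part $\mathbf w_*$ is padded with zeros and $\Lambda$ with an identity block. By Claim 13, the two inequalities in (2) hold for $d'$ once the constant in the hypothesis is at least $42$. In particular, $N-d'\ge\epsilon n$.

Write $\mathcal X=Z\Lambda^{1/2}$ and $A=Q^TZ$. By the polar decomposition of $Z$, the frame $Q$ is uniform and independent of $A$. Also, $A=O'(Z^TZ)^{1/2}$ with $O'$ uniformly random orthogonal and independent of $Z^TZ$. We have $Y=Q\boldsymbol\theta_*+E$, where $\boldsymbol\theta_*=A\Lambda^{1/2}\mathbf w_*$.

Each design $QD_kO$ is standard Gaussian and independent of $E$. By equivariance, $\mathbf e_k=\mathbf w^{(k)}-O^TD_k^{-1}\boldsymbol\theta_*$ is the output of the base estimator on design $QD_kO$ and outputs $E$. So the $\mathbf e_k$ do not depend on $A$, and w.h.p. all satisfy $\|\mathbf e_k\|_2^2\le(1-14\epsilon)d'/J$.

Since $\sum_kD_k^{-2}=\beta I$, we have $\widehat{\boldsymbol\theta}-\boldsymbol\theta_*=\beta^{-1}\sum_kD_k^{-1}O\mathbf e_k$. Therefore, w.h.p.,
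$$\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_*\|_2^2\overset{\zeta_1}\le\frac1\beta\sum_k\|\mathbf e_k\|_2^2\overset{\zeta_2}\le(1+\epsilon)(N-d'+1)(1-14\epsilon)\frac{d'}J.$$
Here $\zeta_1$ is the Cauchy–Schwarz inequality in each coordinate. For $\zeta_2$, Lemma 9(ii) shows that $\beta$ is a sum of $d'$ variables, each distributed as $1/\chi^2_{N-d'+1}$.

The error $\mathcal E(\widehat{\mathbf w})$ is the squared norm of the first $d$ coordinates of $\mathbf f=A^{-1}(\widehat{\boldsymbol\theta}-\boldsymbol\theta_*)$. Given $\widehat{\boldsymbol\theta}-\boldsymbol\theta_*$, the vector $\mathbf f$ is spherically symmetric, with squared norm distributed as $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_*\|_2^2/\chi^2_{N-d'+1}$. Hence $\|\mathbf f\|_2^2\le(1-\epsilon)d'/J$ w.h.p.

Represent $\mathbf f$ as $\|\mathbf f\|_2\,\mathbf g/\|\mathbf g\|_2$ with $\mathbf g\sim\mathcal N(0,I_{d'})$. W.h.p. $\|\mathbf g\|_2^2\ge(1-\epsilon)d'$, and then $\mathcal E(\widehat{\mathbf w})\le(g_1^2+\dots+g_d^2)/J$. $\square$

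### Proof of Lemma 4

By invariance, take $\Lambda=I$ and $\Sigma_*$ diagonal. Stack the $n_0$ samples, and put $\boldsymbol\Sigma=I_{n_0}\otimes\Sigma_*$ and $M=\mathcal X^T\boldsymbol\Sigma^{-1}\mathcal X$. Given $\mathcal X$, we have $\mathbf w_{GLS}-\mathbf w_*\sim\mathcal N(0,M^{-1})$. The law of $M$ is rotation invariant, so $\mathcal E(\mathbf w_{GLS})$ is distributed as $\chi_d^2\cdot(M^{-1})_{11}$ with independent factors. It suffices to show that $(M^{-1})_{11}\ge1/J$ w.h.p.

Write $\mathcal X=[\mathbf x,\mathcal X_-]$, and let $\mathbf g$ be an independent copy of the column $\mathbf x$. W.h.p., for each of the $m$ outputs, the corresponding $n_0\times2$ block of $[\mathbf x,\mathbf g]$ has squared operator norm at most $n_0+\epsilon n$.

Suppose first that $d\le\epsilon n$. By Claim 13, $J/\operatorname{tr}\Sigma_*^{-1}=F(J,0)\ge n_0+\epsilon n$. Hence, w.h.p.,
$$1/(M^{-1})_{11}\le M_{11}\le(n_0+\epsilon n)\operatorname{tr}\Sigma_*^{-1}\le J.$$

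Now let $d>\epsilon n$. By the Gauss–Markov theorem,
$$(M^{-1})_{11}=\min\{\mathbf u^T\boldsymbol\Sigma\mathbf u:\ \langle\mathbf u,\mathbf x\rangle=1,\ \mathcal X_-^T\mathbf u=0\}.$$
So it suffices that the kernel of $\mathcal X_-^T$ misses the set
$$\mathcal K=\{\mathbf u:\ \|\mathbf u\|_2=1,\ \langle\mathbf u,\mathbf x\rangle^2\ge J\,\mathbf u^T\boldsymbol\Sigma\mathbf u\},$$
which we may assume is nonempty. The block bounds give
$$\|(J\boldsymbol\Sigma+dI)^{-1/2}[\mathbf x,\mathbf g]\|_2^2\le\frac{n_0+\epsilon n}{F(J,d)}\le1-\epsilon.$$
Thus every unit vector $\mathbf u$ satisfies $\langle\mathbf u,\mathbf x\rangle^2+\langle\mathbf u,\mathbf g\rangle^2\le(1-\epsilon)(J\mathbf u^T\boldsymbol\Sigma\mathbf u+d)$. For $\mathbf u\in\mathcal K$ this forces $\langle\mathbf u,\mathbf g\rangle^2\le(1-\epsilon)d$.

Consequently, for $\mathbf x$ outside a set of negligible probability, the conditional median of $\max_{\mathcal K}\langle\mathbf u,\mathbf g\rangle$ is at most $\sqrt{(1-\epsilon)d}$. This maximum is $1$-Lipschitz in $\mathbf g$, so its variance is at most $1$ and $w(\mathcal K)\le\sqrt{(1-\epsilon)d}+1$. Since $\epsilon\sqrt d\gg\ell$, Lemma 9(iii) gives $\min_{\mathcal K}\|\mathcal X_-^T\mathbf u\|_2>0$ w.h.p. $\square$

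### Proof of Theorem 2

The hypothesis forces $n^{1/10}\ge C$, so $n$ is large. Since $F(0,d)=d/m\le n_0$ and $F(J,d)\to\infty$ as $J\to\infty$, there is a $J>0$ with $F(J,d)=n_0+2\epsilon n$. Apply Theorem 3 and Lemma 4 with this $J$. The two negligible terms sum to at most $n^{-10}$. $\square$

## C Proof of Claims from Section 3

### Proof of Theorem 7

For $M\ge d$, let $\Phi_M=\chi_d^2/\chi^2_{M-d+1}$, with independent numerator and denominator. This is the squared error of OLS on $M$ scalar observations with standard Gaussian design and noise. For $M<d$, set $\Phi_M=\infty$.

Take $M=k\max(n-m+k,0)$, so that $M\le k(n_0-1)$. Suppose that, for some $A\ge1$,
$$\Pr(\mathcal E(\widehat{\mathbf w})>Ax)\le\Pr(\mathcal E(\mathbf w_{GLS})>x)+\delta\qquad\text{for all }\mathbf w_*,\Sigma_*,x.\tag{15}$$
We will show that
$$\Pr(\Phi_M>Ax)\le\Pr(\Phi_{kn_0}>x)+\delta\qquad\text{for all }x.\tag{16}$$

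Mark the first $m-k$ outputs by one prime and the last $k$ by two. For $\alpha>0$, $\boldsymbol\theta\in\mathbb R^d$ and $\Gamma\in\mathbb R^{(m-k)\times k}$, let
$$\mathbf w_*=\alpha\boldsymbol\theta,\qquad\boldsymbol\eta'\sim\mathcal N(0,I),\qquad\boldsymbol\eta''=\alpha(\Gamma^T\boldsymbol\eta'+\mathbf z),$$
where $\mathbf z\sim\mathcal N(0,I_k)$ is independent of $\boldsymbol\eta'$. This defines a covariance $\Sigma_*\succ0$. The stacked observations are
$$Y'=\alpha\mathcal X'\boldsymbol\theta+E',\qquad Y''/\alpha=\mathcal X''\boldsymbol\theta+E'\Gamma+Z.$$

*The benchmark.* Given the design, the precision matrix of $\mathbf w_{GLS}/\alpha$ is
$$\sum_{i\le n_0}\Big[\alpha^2X_i'^TX_i'+(X_i''-\alpha\Gamma^TX_i')^T(X_i''-\alpha\Gamma^TX_i')\Big].$$
As $\alpha\to0$, it tends to the Gram matrix of a $kn_0\times d$ standard Gaussian matrix. So $\mathcal E(\mathbf w_{GLS})/\alpha^2$ converges in law to $\Phi_{kn_0}$ for each $\Gamma$.

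*An arbitrary estimator.* Given the design, $(Y',Y''/\alpha)$ is Gaussian with a nonsingular covariance that does not depend on $\alpha$. Its law therefore converges in total variation to the law obtained by setting $\alpha=0$ in its mean. In that limit $E'$ is observed, and the second equation is a Gaussian linear model in $(\boldsymbol\theta,\Gamma)$.

Give $(\boldsymbol\theta,\Gamma)$ i.i.d. $\mathcal N(0,b)$ entries. In the limit model, the posterior of $\boldsymbol\theta$ is Gaussian. With observations ordered by output, its precision is
$$H_b=b^{-1}I+\mathcal X''^T\big(I_k\otimes(I_n+bE'E'^T)^{-1}\big)\mathcal X''.$$
Among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean [24]. Using this and dominated convergence,
$$\liminf_{\alpha\to0}\ \mathbb E_{\boldsymbol\theta,\Gamma}\Pr\big(\mathcal E(\widehat{\mathbf w})>\alpha^2Ax\big)\ge\Pr(\mathbf g^TH_b^{-1}\mathbf g>Ax),$$
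where $\mathbf g\sim\mathcal N(0,I_d)$ is independent of $H_b$.

As $b\to\infty$, the matrix $(I_n+bE'E'^T)^{-1}$ decreases to a projection of rank $\max(n-m+k,0)$ that is independent of $\mathcal X''$. So $H_b$ decreases to the Gram matrix of an $M\times d$ standard Gaussian matrix, and $\mathbf g^TH_b^{-1}\mathbf g$ increases to a variable distributed as $\Phi_M$. Now apply (15) at $\alpha^2x$, average over the prior, and let $\alpha\to0$ and then $b\to\infty$. This proves (16).

*Part (a).* Take $A=1$ and integrate (16) against the probability density $(1+x)^{-2}$ on $[0,\infty)$. For $M\ge d$, the variable $\Phi_M/(1+\Phi_M)$ has a beta distribution with mean $d/(M+1)$. We obtain
$$\min\Big(1,\frac d{M+1}\Big)\le\frac d{kn_0+1}+\delta.$$
Since $M+1\le kn_0$ and $d\le kn_0$, the left side is at least $d/(kn_0)$. Using $k\le\min(d,m)$,
$$\delta\ge\frac d{kn_0(kn_0+1)}\ge\frac1{2mn_0^2}.$$

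*Part (b).* If $d=kn_0$, then $M<d$, and the left side of (16) equals $1$. Letting $x\to\infty$ gives $\delta\ge1$. So (15) fails for every $A\ge1$ and $\delta<1$. $\square$
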